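# Reaching Kolmogorov Complexity by Noisy Gradient Descent: Provable Optimization of Description Length Objectives for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers admit description length objectives whose minimizers compress every dataset as well as any two-part code, up to an additive constant. These guarantees concern global minima, which gradient methods have been observed to miss. We prove that noisy gradient descent can attain them. We train a wide looped Transformer with a sparse product prior from a random initialization, in one run, while slowly raising the weight of the likelihood. On every dataset, after $2^{O(k)}$ times polynomially many steps, the variational codelength is at most 10 bits above that of every posterior whose density ratio to the prior is at most $2^k$. Training therefore matches the two-part codelength of every $k$-bit program up to an additive constant. The exponent does not grow with the number of parameters, the sample size or the label noise, and it is necessary under a standard hardness assumption. For data explained by many short rules, the time is exponential only in the length of one rule. The proofs rest on an annealing theorem that bounds the codelength even when the dynamics do not mix.

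## 1 Introduction

The Minimum Description Length (MDL) principle selects the model that gives the shortest encoding of the data, with the model's own description included. When models are programs, this leads to Kolmogorov complexity and to a code that no other two-part code beats by more than a constant. To use the principle in deep learning one needs an objective with this property, and a training procedure that minimizes it.

Shaw et al. (2026) supplied the objective. They constructed differentiable description length objectives for Transformers whose minima reach the Kolmogorov bound as resources grow. Their experiments also showed the remaining difficulty. On parity, a hand-compiled network had a model cost of about $9\times10^2$ bits, while training from a random initialization ended near $3\times10^6$ bits. They left optimization as a central open problem.

General results on nonconvex optimization do little here. With $n$ examples the objective can have barriers of height proportional to $n$, and worst-case bounds for Langevin dynamics and simulated annealing are exponential in the barrier height or the dimension. Enumeration, in contrast, finds a $k$-bit program in about $2^k$ trials however large the dataset is (Levin, 1973). Can gradient descent on the weights of a Transformer do as well, up to a polynomial?

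We show that it can, when the network has spare width and the likelihood is introduced gradually. Our contributions are as follows.

- We prove a **global optimization theorem**. On any dataset, noisy gradient descent comes within 10 bits of the best posterior of complexity $k$, in time exponential only in $k$. (Section 4)
- We deduce that **training attains the asymptotically optimal codelength**, with a corresponding generalization bound. We also give a conditional lower bound on the exponent. (Section 5)
- We show that the same run **finds long models in polynomial time** when they are assembled from short programs. (Section 6)

## 2 Background: Programs and Codelengths

A dataset consists of strings $X=(x_1,\dots,x_n)$ over a fixed alphabet and labels $Y\in\{-1,1\}^n$. A function $f$ from inputs to logits has mean loss and data cost

$$\ell(f)=\frac1n\sum_{i=1}^n\ln\bigl(1+e^{-y_if(x_i)}\bigr),\qquad \mathrm{NLL}(f)=\frac{n\,\ell(f)}{\ln 2}\ \text{ bits}.$$

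The loss of an example is convex and 1-Lipschitz in its logit, with second derivative at most $1/4$.

Fix a universal prefix machine $\mathsf U$ that writes a rational logit as a signed fraction in unary. Let $f_z$ be the function computed by program $z$. Let $\mathcal Z_R$ be the set of programs that halt within $R$ steps on every $x_i$ without reading past $z$. The benchmark of Shaw et al. is

$$C^{\text{two-part}}(Y\mid X)=\min_f\ K(f)+\mathrm{NLL}(f),$$

where $K(f)$ is the length of the shortest program for $f$.

Now let $\Omega$ be a finite set of networks with prior $\alpha$. Network $w$ computes logits $\psi_w$, and we write $\ell(w)=\ell(\psi_w)$. The variational, or bits-back, codelength of a posterior $\pi$ is (Hinton & van Camp, 1993)

$$L(\pi)=\frac{\mathrm{KL}(\pi\,\|\,\alpha)+n\,\mathbb E_\pi\ell}{\ln 2}\ \text{ bits}.\tag{1}$$

All KL divergences are in nats.

## 3 Problem Setting and Training Procedure

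One resource bound $R$ fixes the model. Throughout, $R$ exceeds a sufficiently large constant, and $n$, the budget $k$ and the input lengths are at most $R$. Constants depend only on $\mathsf U$, the alphabet and the noise density fixed below.

**Transformer.** We use a weight-tied encoder with a learned prompt, as Shaw et al. do, and give it width $d=R^3$. Its input is

$$\texttt{START},\ p_1,\dots,p_R,\ \texttt{SEP},\ x,\ \texttt{END}.$$

Each token type has a learned embedding. The prompt tokens share one type, and $p_i$ also receives $W_{\rm p}b_i$, where $b_i\in\{0,1\}^d$ is a vector of learned *prompt bits*.

One layer is applied $R^3$ times. It adds to the residual stream the outputs of $d$ attention heads, and then the output of a ReLU MLP with $d$ hidden units. A head has query, key and value matrices and score biases for the offsets $\pm1$. It attends to the leftmost position of highest score. All these *hidden weights*, including the embeddings and $W_{\rm p}$, lie in $\{-2,\dots,2\}$.

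Let $h(x)$ be the final state at `START`, divided by $R$ and clipped to $[-R,R]^d$. The logit is a normalized linear readout, with weights in a logarithmic number format:

$$\psi_w(x)=\frac{\langle u,h(x)\rangle}{1+\|u\|_1},\qquad u_i\in\{0\}\cup\bigl\{\pm(1-R^{-6})^j:0\le j\le R^7\bigr\}.$$

The loss is at most $M:=R+1$. The number $P$ of parameters and the cost of a forward pass are $R^{O(1)}$.

**Prior.** All parameters are independent, and prompt bits are uniform. Channels, MLP units, heads and prompt columns are all indexed by $[d]$, so each weight carries between one and three indices.

The *core* consists of $u_1$ and the hidden weights whose indices are all at most a constant $d_0$. Core hidden weights are uniform. The weight $u_1$ equals 1 with probability $1/2$ and is otherwise uniform on its other values. All remaining weights are *spare*. A spare weight is nonzero with probability $P^{-2}$, and its nonzero values are equally likely. The prior depends on $\mathsf U$ only through the number $d_0$.

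**Training.** Each parameter has a real latent value $\mu_j$. A monotone quantizer $Q_j$ maps $\mathcal N(0,1)$ to the prior of that parameter. Let $\xi$ have independent coordinates with a fixed smooth density $\chi$, supported on $[-1,1]$ and of finite Fisher information. The smoothed loss and its gradient are

$$V(\mu)=\mathbb E\,\ell\bigl(Q(\mu+\sigma\xi)\bigr),\qquad \nabla V(\mu)=-\frac1\sigma\,\mathbb E\Bigl[\ell\bigl(Q(\mu+\sigma\xi)\bigr)\,\frac{\chi'}{\chi}(\xi)\Bigr].$$

Draw $\mu^0\sim\mathcal N(0,I)$. For $j=0,\dots,T-1$, set

$$\mu^{j+1}=(1-\eta)\mu^j-\eta\,\beta_j\,\hat g_j+\sqrt{2\eta}\,\zeta_j,\qquad \beta_j=\frac{nj}{T},\quad \zeta_j\sim\mathcal N(0,I).\tag{2}$$

Here $\hat g_j$ estimates $\nabla V(\mu^j)$ from $T$ fresh samples of $\xi$ (Williams, 1992). This is gradient descent with weight decay and Langevin noise (Welling & Teh, 2011), applied to all parameters at one learning rate.

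The output is the network $Q(\mu^T+\sigma\xi)$. Its law $p$ is the posterior of the code. A run with *budget* $k$ uses

$$1/\sigma=\tau=(2^kR)^{c_1},\qquad T=(2^kR)^{c_2},\qquad \eta=\tau/T,$$

for sufficiently large constants $c_1\ll c_2$. It costs $(2^kR)^{O(1)}$ arithmetic operations.

## 4 Optimizing Variational Codes

**Theorem 1.** *For every dataset, the output law $p$ of a run with budget $k$ satisfies*

$$L(p)\ \le\ \min_{\pi\,\le\,2^k\alpha}L(\pi)\ +\ 10\ \text{bits}.$$

The minimum is over all distributions on $\Omega$ with $\pi(w)\le2^k\alpha(w)$ for every $w$. It includes the prior conditioned on any set of networks of mass at least $2^{-k}$, whether or not those networks emulate a Turing machine. The proof has a part about annealing and a part about width.

### 4.1 Annealing without mixing

The values of each parameter are ordered. Two networks are *neighbors*, written $w\sim w'$, if they differ by one level in one parameter. At each step a *path* stays put or moves to a neighbor.

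**Definition 1 (descent flow).** Assign to each $w$ in a set $G\subseteq\Omega$ a random finite path starting at $w$. The assignment has *load* at most $\Gamma\ge1$ if

$$\sum_{w\in G}\alpha(w)\,\mathbb E[\text{number of visits to }v\text{ by the path from }w]\le\Gamma\alpha(v)\quad\text{for all }v.$$

It is a *descent flow* if the loss on the path from $w$ never exceeds $\ell(w)+1/n$.

**Proposition 1.** *Let $\alpha$ be any product prior on $P$ finite ordered sets that gives each value probability at least $a$. Let $\ell:\Omega\to[0,M]$ with $M\ge1$. Fix a level $\ell_0$, a nonempty set $S$ holding at least half the prior mass of $\{\ell\le\ell_0\}$ and contained in it, and a set $E$ with $\alpha(E)\le e^{-2nM}$.*

*Suppose there is a descent flow of load $\Gamma$ from $\{\ell>\ell_0\}\setminus E$ whose endpoint has law $\alpha(\cdot\mid S)$ from every start. Then the output law of (2) satisfies*

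$$\mathrm{KL}(p\,\|\,\alpha)+n\,\mathbb E_p\ell\ \le\ -\ln\mathbb E_\alpha\, e^{-n\max(\ell,\ell_0)}+5.5,$$

*provided that $1/\sigma$ and $\tau$ exceed a fixed polynomial in $(n,M,P,1/a,\Gamma)$, and $T$ exceeds a fixed polynomial in these quantities, $1/\sigma$ and $\tau$.*

No escape route is required from networks with loss below $\ell_0$. They may include deep traps, such as networks that memorize noise at great cost.

The proof tracks the probability mass lying above a fixed multiple of a reference Gibbs density. The diffusion never increases this excess, as measured by a truncated entropy. Raising $\beta$ increases it only where the loss exceeds $\ell_0$, and there the flow removes it. The run may enter a trap, but it does not put enough mass there to spoil the codelength. See Appendix A.2.

### 4.2 Flows for Transformers

From now on, $E$ is the set of networks with more than $R^2$ nonzero spare weights. The prior probability of at least $y$ nonzero spare weights is at most $\binom PyP^{-2y}\le P^{-y}$. Hence $\alpha(E)\le e^{-2nM}$.

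**Lemma 1.** *Let $S$ be a nonempty set of networks, each with at most $y\le R$ nonzero spare weights. Draw $v,v'$ independently from $\alpha(\cdot\mid S)$. From every $w\notin E$ there is a path to $v'$ such that:*

1. *The logits of each state are within $1/(2n)$ of a marker on the polygonal line $\psi_w\to\psi_v\to\psi_{v'}$. The marker moves monotonically from one end to the other in steps of at most $1/(2n)$. Distances are maxima over the inputs.*
2. *The paths have load at most $\alpha(S)^{-2}R^{O(y+1)}$.*

The path builds a second network in unused channels, shifts the readout to it, and erases the first. Convexity controls the loss during the shift. The logarithmic format controls the load, because shrinking a nonzero readout weight preserves its prior mass. Appendix A.3 proves the lemma, and Appendix A.4 deduces Theorem 1.

## 5 Asymptotically Optimal Codes by Training

**Theorem 2.** *There is a constant $c$ such that, for every dataset and every $z\in\mathcal Z_R$, a run with budget $k\ge|z|+c$ satisfies*

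$$L(p)\le|z|+\mathrm{NLL}(f_z)+c.$$

*In particular, for every dataset, $L(p)\le C^{\text{two-part}}(Y\mid X)+c$ once $k$ and $R$ are large enough.*

The proof places a Turing machine interpreter in the core and applies Theorem 1 (Appendix A.5). The interpreter appears only in the analysis. The data cost may be linear in $n$ without affecting the exponent. For parity, an $O(\log n)$-bit program has constant data cost, so polynomially many steps give a codelength of $O(\log n)$ bits.

**Corollary 1.** *Suppose the examples are i.i.d. With probability at least $1-\delta$ over the sample, the expected test error of the trained network is at most $1.6\,(L(p)+\ln(1/\delta))/n$.*

Thus a classifier with a $K$-bit program is learned to error $O((K+\log(n/\delta))/n)$, for sufficient $R$ and $k$, whatever the parameter count.

**Proposition 2.** *Consider any variational code whose prior and efficiently computable hypotheses are fixed before the data are seen. Suppose an algorithm samples from a posterior meeting the bound of Theorem 2 in time $2^{o(k)}R^{O(1)}$. Then, from $100D$ uniform examples of a $D$-bit parity with noise rate $0.01$, one can predict a fresh label with probability at least $3/4$ in time $2^{o(D)}$.*

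This is learning parity with noise from linearly many samples, which is conjectured to need time $2^{\Omega(D)}$. Under that conjecture the exponent in Theorem 2 is optimal up to a constant factor. The conjecture also rules out a proof by mixing: a run that sampled the Bayesian posterior accurately would match programs far longer than its budget. Appendix A.6 proves both statements.

### 5.1 Limitations and practical considerations

The constants $c,c_1,c_2$ depend on the size of an interpreter and are far too large for practice.

The theorems concern procedure (2), and do not cover the mean-field objective and Adam optimizer tested by Shaw et al. Our gradients are score-function estimates. Our posterior is the law of the output, which can be sampled but has no closed form, and (1) is an ideal codelength. Logits have finite precision, so the guarantee at a given $R$ requires $n\le R$.

Theorem 1 uses little about the architecture. It needs each weight to carry boundedly many indices, relabeling of indices to preserve the function, and subnetworks on disjoint indices not to interact. It therefore also covers softmax attention, MLPs and recurrent networks with this prior and readout. Layer normalization across all channels violates the last condition.

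## 6 Long Models in Polynomial Time

Exhaustive search would also achieve the bound of Theorem 2. The run can do more, because it retains partial progress. Call $z\in\mathcal Z_R$ *short* if $|z|\le k$ and $|f_z(x_i)|\le R/2$ for all $i$. Put $\Delta=k+\log R$.

**Theorem 3.** *A run with budget $k$ has both of the following guarantees.*

*(a) Call a short program a rule if $f_z(x_i)\in\{0,\,2n^2y_i\}$ for all $i$. If there are $m$ rules such that each example gets a nonzero logit from at least one of them, then*

$$L(p)=O(m\,\Delta\log R).$$

*(b) Let $f=\mathbb E_zf_z$ be any convex combination of short programs, and let $b\ge1$ satisfy $\frac1n\sum_i\mathbb E_zf_z(x_i)^2\le b^2$. Then*

$$L(p)\le\mathrm{NLL}(f)+O\bigl(b\sqrt{n\Delta}+\Delta\log R\bigr).$$

Any classifier that may abstain but never errs can be given the form in (a) with $O(\log n)$ extra bits and polynomial extra time. For $k=\Theta(\log R)$, the run takes polynomial time and comes within a logarithmic factor of the $mk$ bits used to list the rules. Enumerating programs of that length takes $2^{mk}$ trials. Part (b) allows label noise and any number of components. The proof is in Appendix A.7.

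## 7 Related Work

Schmidhuber (1997) searched program space for networks of low Kolmogorov complexity. Shaw et al. (2026) give optimal objectives for Transformers, and Mușat (2026) relates minimum weight norm to Kolmogorov complexity. Both results concern global minima. Buzaglo et al. (2024) analyze networks drawn from the prior conditioned on interpolation. Ebtekar et al. (2026) ask how far learning algorithms exhibit a universal inductive bias.

Abbe & Sandon (2020) and Abbe et al. (2021) make gradient descent emulate learning algorithms from designed initializations. Goel et al. (2022) compete with succinct learners through random restarts of frozen recurrent weights. These papers bound prediction error and give no additive guarantee on description length.

Global guarantees for annealing and Langevin dynamics usually show convergence to a Gibbs law or its minimizers (Hajek, 1988; Raginsky et al., 2017; Chizat, 2022). Guarantees without mixing include hitting times (Zhang et al., 2017), small Fisher information (Balasubramanian et al., 2022) and local stationarity (Liu et al., 2024). We use the entropy dissipation argument of the last two. To our knowledge, the bound on the full variational objective in Proposition 1 is new.

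Our flows adapt the multicommodity flows of Sinclair (1992). Connecting networks through unused units is a known device in landscape analysis (Venturi et al., 2019; Kuditipudi et al., 2019), to which Lemma 1 adds a load bound. The greedy steps in Theorem 3 follow Haussler (1988) and Barron (1993).

## 8 Conclusion

For a wide Transformer with a sparse prior, noisy gradient descent attains the compression that was previously guaranteed only at a global minimum. The time is exponential in the length of the model being sought and polynomial in everything else. It remains open whether mean-field posteriors and backpropagated gradients admit a similar guarantee.

## A Proofs

### A.1 Analysis of the diffusion

We work in the setting of Proposition 1, with $\sigma\le a/(2P)$. Write $\gamma$ for the standard Gaussian density or measure. Procedure (2) discretizes

$$d\mu_t=-(\mu_t+\beta\nabla V(\mu_t))\,dt+\sqrt2\,dW_t,\qquad \beta=nt/\tau,\qquad\mu_0\sim\gamma.$$

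Let $q$ be the density of $\mu_t$, and put $\nu=\gamma e^{-\beta V}$ and $\rho=q/\nu$. The Fokker–Planck equation is $\partial_tq=\nabla\cdot(\nu\nabla\rho)$. Equivalently,

$$\partial_t\rho=\nabla\cdot\nabla\rho-(\mu+\beta\nabla V)\cdot\nabla\rho+\dot\beta V\rho,\qquad\rho_0=1.$$

Since $V$ is smooth with bounded derivatives, the Feynman–Kac formula shows that $\rho$ is smooth with bounded spatial derivatives and that $1\le\rho\le e^{nM}$. This justifies the integrations by parts below. It also gives

$$q(Q^{-1}E)\le e^{nM}\alpha(E)\le e^{-nM}.\tag{3}$$

Let $F(t)=\int q\ln\rho=\mathrm{KL}(q\|\gamma)+\beta\,\mathbb E_qV$ and $I(t)=\mathbb E_q\|\nabla\ln\rho\|^2$. Then $F'=-I+\dot\beta\,\mathbb E_qV$, with $F(0)=0$ and $F\ge0$. Hence

$$F(\tau)\le\int_0^n\mathbb E_qV\,d\beta,\qquad\int_0^\tau I\,dt\le nM.\tag{4}$$

Put $D=\int\|\nabla\rho\|_1\nu\le\sqrt{PI}$ and $\varepsilon=48(D+P\sigma)/a$. By (4), the time average of $D$ is at most $\sqrt{PnM/\tau}$. So polynomially large $\tau$ and $1/\sigma$ ensure

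$$5M\Gamma\int_0^n\varepsilon\,d\beta\le\tfrac12.\tag{5}$$

**Lemma 2 (discretization).** *For polynomially large $T$, we have $\mathrm{KL}(p\|\alpha)+n\,\mathbb E_p\ell\le F(\tau)+\ln2+1$.*

*Proof.* Let $p'$ be the law of $Q(\mu_\tau+\sigma\xi)$, and let $\alpha'$ be the law of $Q(\mu_0+\sigma\xi)$. Then $\alpha'\le(1+\sigma/a)^P\alpha\le2\alpha$. Data processing gives $\mathrm{KL}(p'\|\alpha')\le\mathrm{KL}(q_\tau\|\gamma)$, and $\mathbb E_{p'}\ell=\mathbb E_{q_\tau}V$. So the objective of $p'$ is at most $F(\tau)+\ln2$.

Choose $B\ge P$, polynomial in $(n,M,P,1/\sigma)$, that bounds the Lipschitz constant of the drift and $n^2$ times the second moment of a one-sample gradient estimate. By convexity,

$$\mathbb E\|\mu^{j+1}\|^2\le(1-\eta)\,\mathbb E\|\mu^j\|^2+3\eta B,$$

so $\mathbb E\|\mu^j\|^2\le3B$. Interpolate (2) with Brownian motion and piecewise constant drift. The mean squared displacement within a step is at most $10B\eta$. The mean squared error in the drift is therefore at most $3(10B^3\eta+B/T^2+B/T)$.

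Girsanov's theorem bounds the KL divergence from this process to the diffusion by one quarter of the time integral of that error (Dalalyan, 2017; Raginsky et al., 2017). Apply it conditionally on the samples of $\xi$ and average. The divergence is at most $9B^3\tau^2/T$. By Pinsker's inequality, the total variation distance $\delta$ between $p$ and $p'$ can be made inverse-polynomially small.

By Fano's inequality applied to an optimal coupling, the entropies of $p$ and $p'$ differ by at most $\ln2+\delta\ln|\Omega|$. Their objectives thus differ by at most $\ln2+\delta(2P\ln(1/a)+nM)\le1$. ∎

Let $U$ be the set of $\mu$ with some coordinate within $\sigma$ of a breakpoint of its quantizer. Let $w^\circ=Q^{-1}(w)\setminus U$. This is a product of intervals on which $V=\ell(w)$. Each interval has Gaussian mass at least $a/2$, and $\gamma(w^\circ)\ge(1-\sigma/a)^P\alpha(w)\ge\alpha(w)/2$. Let $\bar\rho(w)$ be the $\gamma$-average of $\rho$ over $w^\circ$. Then

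$$q(w^\circ)\le\alpha(w)e^{-\beta\ell(w)}\bar\rho(w)\le2q(w^\circ).\tag{6}$$

**Lemma 3 (local balance).** *At every time, each of the following is at most $\varepsilon$:*

$$\text{(a) } q(U),\qquad\text{(b) }\sum_w\int_{w^\circ}|\rho-\bar\rho(w)|\,\nu,\qquad\text{(c) }\sum_{w\sim w'}\alpha(w)\,e^{-\beta\max(\ell(w),\ell(w'))}\,|\bar\rho(w)-\bar\rho(w')|.$$

*Proof.* (a) Fix a coordinate $j$, a breakpoint $b$ and the other coordinates. Breakpoints are at least $a\sqrt{2\pi}$ apart. So the windows $J=[b-a,b+a]$ are disjoint, and on $J$ the function $V$ is affine in $\Pr[\mu_j+\sigma\xi_j>b]$, hence monotone. By symmetry, suppose it is nonincreasing.

Since $a\le e^{-b^2/2}/2$, the density $\gamma$ varies by a factor below 2 on $J$. For $|s-b|\le\sigma$ and $s'\in[b+a/2,b+a]$,

$$q(s)\le\nu(s)\Bigl(\rho(s')+\int_s^{s'}|\partial_j\rho|\Bigr)\le2q(s')+2\int_J|\partial_j\rho|\,\nu.$$

Average over $s'$, integrate over $s$ and the other coordinates, and sum over $b$ and $j$. This gives $q(U)\le8P\sigma/a+4\sigma D\le\varepsilon$.

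For the other two parts, note that the smaller Gaussian tail at $s$ is at most $\sqrt{\pi/2}\,\gamma(s)$. Hence, for any interval $J$ and smooth $g$,

$$\int_J\int_J|g(s)-g(s')|\,\gamma(s)\gamma(s')\,ds\,ds'\le3\int_J|g'|\,\gamma.\tag{7}$$

(b) Resample the coordinates within $w^\circ$ one at a time and apply (7). This gives

$$\int_{w^\circ}|\rho-\bar\rho(w)|\,\gamma\le\frac6a\int_{w^\circ}\|\nabla\rho\|_1\,\gamma.$$

Multiplying by $e^{-\beta\ell(w)}$ and summing gives at most $6D/a$.

(c) Let $w,w'$ differ in coordinate $j$, and let $H$ be the convex hull of $w^\circ\cup w'^\circ$. By (7),

$$\alpha(w)\,|\bar\rho(w)-\bar\rho(w')|\le\frac{12}a\int_H|\partial_j\rho|\,\gamma.$$

On $H$ we have $V\le\max(\ell(w),\ell(w'))$. For each $j$, a point lies in $H$ for at most four ordered pairs. The sum is therefore at most $48D/a$. ∎

Consider a descent flow from $G$ with load $\Gamma$, and write $w^+$ for the endpoint of the path from $w$. Every state $v$ on that path satisfies $e^{-\beta\ell(w)}\le e\cdot e^{-\beta\ell(v)}$, because $\beta\le n$. Telescoping along the paths and applying Lemma 3(c) gives

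$$\sum_{w\in G}\alpha(w)e^{-\beta\ell(w)}\,\mathbb E|\bar\rho(w)-\bar\rho(w^+)|\le3\Gamma\varepsilon.\tag{8}$$

### A.2 Proof of Proposition 1

Define

$$Z_\beta=\mathbb E_\alpha e^{-\beta\max(\ell,\ell_0)},\qquad\theta=\frac6{Z_\beta},\qquad\bar\ell_\beta=\frac{d\ln\theta}{d\beta}.$$

The number $\bar\ell_\beta$ is a weighted average of $\max(\ell,\ell_0)$, so $\bar\ell_\beta\ge\ell_0$.

Let $\varphi(r)=r\ln r-r+1$ for $r\ge1$, and $\varphi(r)=0$ otherwise. This function is convex with a Lipschitz derivative, and $r\varphi'(r)-\varphi(r)=(r-1)_+$. Put $r=\rho/\theta$ and $\Phi(t)=\int\varphi(r)\,\theta\nu$. Then $\Phi(0)=0$. Since $\partial_t(\theta\nu)=\dot\beta(\bar\ell_\beta-V)\theta\nu$,

$$\Phi'=-\int\varphi''(r)\|\nabla r\|^2\,\theta\nu+\dot\beta A\le\dot\beta A,\qquad A:=\int(V-\bar\ell_\beta)(\rho-\theta)_+\,\nu.\tag{9}$$

We claim that

$$A\le M(5\Gamma\varepsilon+e^{-nM}).\tag{10}$$

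We always have $A\le M$, so assume $3\Gamma\varepsilon\le1$. Let $G=\{\ell>\ell_0\}\setminus E$, and let $\rho_*$ be the mean of $\bar\rho$ under $\alpha(\cdot\mid S)$. By (8) and Jensen's inequality,

$$\sum_{w\in G}\alpha(w)e^{-\beta\ell(w)}|\bar\rho(w)-\rho_*|\le3\Gamma\varepsilon.\tag{11}$$

We bound $\rho_*Z_\beta$ in three parts.

- The set $\{\ell\le\ell_0\}$ contributes at most $2\rho_*\alpha(S)e^{-\beta\ell_0}\le4\sum_{w\in S}q(w^\circ)$, by (6).
- The set $G$ contributes at most $2\sum_{w\in G}q(w^\circ)+1$, by (6) and (11).
- The set $E$ contributes at most $e^{nM}\alpha(E)\le1$.

As $S$ and $G$ are disjoint, $\rho_*Z_\beta\le6$. That is, $\rho_*\le\theta$.

Now split the integral $A$. Its integrand is nonpositive on $w^\circ$ whenever $\ell(w)\le\ell_0$. The sets $U$ and $Q^{-1}E$ contribute at most $M(\varepsilon+e^{-nM})$, by Lemma 3(a) and (3). On $w^\circ$ with $w\in G$,

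$$(\rho-\theta)_+\le|\rho-\bar\rho(w)|+|\bar\rho(w)-\rho_*|.$$

These sets contribute at most $M(\varepsilon+3\Gamma\varepsilon)$, by Lemma 3(b) and (11). This proves (10).

By (5), (9) and (10), $\Phi(\tau)\le\frac12+nMe^{-nM}<1$. Since $r\ln r\le\varphi(r)+r$,

$$F(\tau)=\ln\theta+\int r\ln r\ \theta\nu\le-\ln Z_n+\ln6+2.$$

Lemma 2 completes the proof, because $\ln12+3<5.5$. ∎

### A.3 Proof of Lemma 1

The *support* of a network is the set of indices carried by its nonzero weights. Relabeling $[d]$ preserves the function computed. Networks with disjoint supports can be superimposed, and their channels then evolve independently. Prompt columns outside the support are never read.

**One takeover.** Suppose the current network and an incoming network have disjoint supports. Let their readouts be $u,u'$ and their logits $\psi,\psi'$. Put $\kappa=R^{-6}$. Perform the following steps, one level of one parameter at a time.

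1. Copy the incoming network's nonzero hidden weights and the prompt columns in its support.
2. Use rounds $j=1,\dots,R^7+1$ with $s_j=1-(1-\kappa)^j$, and one last round with $s_j=1$. In round $j$, move each readout weight with $u'_i=0$ one level toward zero. Then move each other readout weight to the value nearest $s_ju'_i$.
3. Move to zero every hidden weight that is zero in the incoming network.

Steps 1 and 3 do not change the logit.

For step 2, note that $(1-\kappa)^{R^7}\le\kappa$. So adjacent readout values differ by at most $\kappa$, as do consecutive $s_j$. Throughout round $j$, each readout weight is within $2\kappa$ of its entry in $(1-s_j)u+s_ju'$. Because the supports are disjoint, the readout $(1-s)u+su'$ has logit

$$\frac{(1-s)(1+\|u\|_1)\,\psi+s(1+\|u'\|_1)\,\psi'}{(1-s)(1+\|u\|_1)+s(1+\|u'\|_1)}.$$

This moves monotonically from $\psi$ to $\psi'$, and we take it as the marker. The map $u\mapsto u/(1+\|u\|_1)$ is 2-Lipschitz in the 1-norm, and $\|h\|_\infty\le R$. So the distance to the marker and the marker's steps are both at most $4d\kappa R=4R^{-2}\le1/(2n)$.

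**The path.** The support of $w$ has size at most $3R^2+d_0$. Those of $v$ and $v'$ have size at most $3R+d_0$. Since $d=R^3$, we can relabel $v$ so that its support avoids those of $w$ and $v'$. Let the relabeled $v$ take over from $w$, and then let $v'$ take over. Finally, copy the remaining prompt bits of $v'$. This proves the first claim.

**The load.** A *plan* consists of the weights of $v$ and $v'$, without their prompt bits, and the relabeling of the support of $v$. There are $R^{O(y+1)}$ plans. Pad the moves with idle steps so that the schedule depends only on the plan. It has $R^{O(1)}$ steps.

Fix a plan and a step. At the cost of a factor $\alpha(S)^{-2}$, we may treat the prompt tables of $v$ and $v'$ as uniform and independent of $w\sim\alpha$. The parameters of the current state then fall into three groups.

- The prompt bits are distinct entries of three independent uniform tables, so they have their prior law.
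- There are $O(y+1)$ weights that are in the core or are nonzero in an incoming network. Whatever their values, they increase the ratio to $\alpha$ by at most $R^{O(1)}$ each.
- Every other weight is an independent spare weight of $w$, moved toward zero by a fixed number of levels. A nonzero value has at most one preimage, of equal prior mass. Zero has prior mass $1-P^{-2}$. Together these weights increase the ratio by at most $(1-P^{-2})^{-P}\le2$.

Summing over plans and steps gives load at most $\alpha(S)^{-2}R^{O(y+1)}$. ∎

### A.4 Proof of Theorem 1

Let $\ell_0$ be the least value with $\alpha\{\ell\le\ell_0\}\ge2^{-k}/(nM)$. Let $y$ be the least integer with $P^{-y}\le2^{-k-1}/(nM)$. Then $y\le R$ and $R^y\le P^y\le(2^kR)^{O(1)}$.

Let $S$ consist of the networks in $\{\ell\le\ell_0\}$ with at most $y$ nonzero spare weights. It holds at least half the mass of $\{\ell\le\ell_0\}$.

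If $\ell(w)>\ell_0$, convexity shows that the polygonal line in Lemma 1 has loss at most $\ell(w)$ throughout. The lemma therefore gives a descent flow from $\{\ell>\ell_0\}\setminus E$ with load $(2^kR)^{O(1)}$. Also $1/a=R^{O(1)}$. So Proposition 1 applies for suitable $c_1,c_2$.

If $\pi\le2^k\alpha$, then $\pi\{\ell<\ell_0\}\le1/(nM)$. The Gibbs variational inequality gives

$$-\ln\mathbb E_\alpha e^{-n\max(\ell,\ell_0)}\le\mathrm{KL}(\pi\|\alpha)+n\,\mathbb E_\pi\max(\ell,\ell_0)\le\mathrm{KL}(\pi\|\alpha)+n\,\mathbb E_\pi\ell+1.$$

Hence $L(p)\le L(\pi)+6.5/\ln2<L(\pi)+10$. ∎

### A.5 Proof of Theorem 2

The next lemma adapts the emulation of Shaw et al. to our number format.

**Lemma 4.** *For a suitable $d_0$ and every $z\in\mathcal Z_R$ with $|z|\le R$, there is a set $S_z$ of prior mass at least $2^{-|z|-O(1)}$ whose networks have no nonzero spare weights. On every $x_i$, their logits are within $1/R$ of $f_z(x_i)$ clipped to $[-R/2,R/2]$.*

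*Proof.* Regard the token sequence as one tape with several tracks, with the first prompt column as the program track. A fixed machine simulates $R$ steps of $\mathsf U$ on this tape in $O(R^2)$ steps. It counts the prompt tokens to find $R$, and computes the integer $o$ nearest to $2Rf_z(x)$, clipped to $[-R^2,R^2]$. It then issues $|o|$ increments or decrements at `START` and idles. The total time is $O(R^2\log R)\le R^3$.

One Transformer layer performs one step of this machine. Encode each cell in one-hot channels, including the machine's state if its head is there. Two attention heads with zero query and key matrices, and bias 1 at offsets $-1$ and $+1$ respectively, copy the neighboring encodings into empty buffer channels.

For each possible triple of cell contents, one MLP unit computes $\mathrm{ReLU}(e_1+e_2+e_3-2)$, where $e_1,e_2,e_3$ are the three corresponding indicators. Exactly one unit is active at each position. Its output weights, which lie in $\{-1,0,1\}$, update the cell, clear the buffers and add any increment or decrement to channel 1. The update ignores the left buffer at `START` and the right buffer at `END`.

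This uses constantly many indices, which defines $d_0$. Let $S_z$ require these core weights, $u_1=1$, zero spare weights, and a first prompt column that begins with $z$. Its mass is as stated, and its logit is $o/(2R)$. ∎

Take $\pi=\alpha(\cdot\mid S_z)$, so that $\pi\le2^{|z|+O(1)}\alpha$. Rounding and clipping add at most $1/R+e^{-R/2}\le2/n$ to the mean loss. Thus $L(\pi)\le|z|+\mathrm{NLL}(f_z)+O(1)$, and Theorem 1 applies. A program attaining $C^{\text{two-part}}$ belongs to $\mathcal Z_R$ for all large $R$, which gives the last statement. ∎

### A.6 Proofs of Corollary 1 and Proposition 2

We use a standard PAC-Bayes argument (Catoni, 2007). Let $N(w)$ count the training errors of $w$, and let $\mathrm{err}(w)$ be its test error. For fixed $w$,

$$\mathbb E\exp\bigl((1-e^{-1})\,n\,\mathrm{err}(w)-N(w)\bigr)\le1.$$

Average over $\alpha$, and apply Markov's inequality and the Gibbs inequality. With probability at least $1-\delta$, every posterior $\pi$ satisfies

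$$(1-e^{-1})\,n\,\mathbb E_\pi\mathrm{err}\le\mathbb E_\pi N+\mathrm{KL}(\pi\|\alpha)+\ln(1/\delta)\le L(\pi)+\ln(1/\delta).$$

The last step holds because each training error costs at least one bit. This proves Corollary 1.

For Proposition 2, take $n=100D$. A polynomial-time program of length $D+O(\log D)$ outputs logits $\pm4.6$ according to the hidden parity. With probability $1-o(1)$ its data cost is below $0.085n$. Run the assumed algorithm with $k=D+O(\log D)$ and $R=D^{O(1)}$. For large $D$ it achieves $L\le0.1n$. By the bound above, its sampled hypothesis errs on a fresh example with probability at most $0.16+o(1)$. ∎

### A.7 Proof of Theorem 3

A *target* is a short program or the zero function. Apply Lemma 1 to $S_z$ for each short $z$, and to the set of networks with all weights zero. Let $\Gamma=(2^kR)^{O(1)}$ bound the sum of the loads. We choose $c_1$ large enough that (5) holds for this $\Gamma$ too.

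Put $\lambda=\ln(2\Gamma nM)=O(\Delta)$. Fix $\beta\in(0,n]$ and let $\omega=(\lambda+2)/\beta$. Call $w$ *improvable* if some target $g$ and some $s\in[0,1]$ satisfy

$$\ell((1-s)\psi_w+sg)\le\ell(w)-\omega.$$

Let $G$ be the set of improvable networks outside $E$. From $w\in G$, follow the path of Lemma 1 for such a target. Stop at the last state whose marker has not passed $(1-s)\psi_w+s\psi_v$. Since $\psi_v$ is within $1/n$ of $g$, this point has loss below $\ell(w)$. By convexity the stopped paths form a descent flow. Its load is at most $\Gamma$, and

$$\ell(w^+)\le\ell(w)-\omega+2/n\le\ell(w)-\lambda/\beta.$$

By (6) and (8),

$$\sum_{w\in G}q(w^\circ)\le3\Gamma\varepsilon+e^{-\lambda}\Gamma\sum_v\alpha(v)e^{-\beta\ell(v)}\bar\rho(v)\le3\Gamma\varepsilon+\frac1{nM}.$$

Let $H(\beta)\le M$ be the largest loss of a network that is not improvable, or zero if there is none. Combining the last bound with (3)–(5) and Lemmas 2 and 3(a) gives

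$$L(p)\ln2\le\int_0^nH(\beta)\,d\beta+O(1).\tag{12}$$

It remains to bound $H$. Let $w$ be a network that is not improvable.

**(a)** The zero target gives $\ell(w)\le\ln2+\omega$. If $\ell(w)>1$, this implies $\ell(w)\le4\omega$.

Otherwise, every margin $y_i\psi_w(x_i)$ is at least $-n$. Some rule covers examples carrying at least a $1/m$ fraction of the total loss. Mix in that rule with $s=1/n$. Covered examples then have margin at least $n$, and loss at most $1/n$. By convexity, the loss of every other example rises by at most $1/n$. Hence $\ell(w)/m-1/n\le\omega$.

Since $\omega\ge1/n$, both cases give $H(\beta)\le4m\omega$. Splitting the integral in (12) at $\beta=1/M$ bounds it by $1+4m(\lambda+2)\ln(nM)$.

**(b)** Draw $z$ from the given mixture. The second-derivative bound and convexity give, for every $s\in(0,1]$,

$$\ell(w)-\omega\le\mathbb E_z\,\ell((1-s)\psi_w+sf_z)\le(1-s)\ell(w)+s\,\ell(f)+s^2b^2/8.$$

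Taking $s=\min(1,\sqrt\omega/b)$ yields $H(\beta)\le\ell(f)+\omega+2b\sqrt\omega$. The same split bounds the integral in (12) by

$$n\,\ell(f)+1+(\lambda+2)\ln(nM)+4b\sqrt{n(\lambda+2)}.\qquad∎$$
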